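# Exact Maximum-Coverage Planning with Ball-Shaped Gaussian Ambiguity Sets: Convexity in Every Dimension for Goal Risk up to 1%

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the largest coverage attainable by trees of ball-shaped ambiguity sets when affine feedback must bring a linear Gaussian system into a Euclidean ball with probability at least $1-\epsilon$, for $\epsilon\le0.01$. The main result is that, for such $\epsilon$ and in every dimension, the $(1-\epsilon)$-quantile of $|\mu+L\xi|$, maximized over $|\mu|\le|\rho|$, is a norm of the pair $(\rho,L)$. Here $\xi$ is standard Gaussian and $L$ is an arbitrary matrix. Robustness is essential: for every $\epsilon$, there is a dimension in which the chance constraint for one fixed mean is nonconvex in $L$. The norm gives exact convex descriptions of the largest ball-shaped goal set, of the maximal coverage, and of the feasible edge controllers, with process noise and half-space chance constraints on states and controls. These controllers need only one extra state vector of memory. Without memory, and for time-varying systems, the maximal edge radius is NP-hard to approximate within a factor $2^n$ in state dimension $n$.

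## I. Introduction

A belief roadmap stores feedback controllers that move a stochastic system between distributions [3], [4]. It is built once and serves many queries, so its value depends on its *coverage*: the set of initial distributions it can bring safely to the goal. MAXCOVAR [2] seeks high coverage by maximizing the covariance at each node of a backward reachable tree (BRT).

Rose, Aggarwal, Jewison and How [1] consider goals that must be hit with probability $1-\epsilon$. Such a goal trades mean offset against covariance, so they plan over ball-shaped ambiguity sets of Gaussians. Their maximal coverage theorem assumes no process noise and no state constraints. In general their method loses coverage in two places. The root is an inner approximation of the goal that depends on the covariance only through its largest eigenvalue. With process noise, each edge controller maximizes only an upper bound on the node radius.

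The first loss is common in covariance steering. Recent methods still replace a ball chance constraint by a bound on the largest eigenvalue or on the trace [5], [6], and neither bound dominates the other [6]. Such bounds are used because they are convex.

Exact convexity is known in special cases. For fixed covariance, the constraint is convex in the mean [7]. In dimension one it is jointly convex in the mean and standard deviation for $\epsilon\le1/2$, while joint convexity fails in dimension two at $\epsilon=0.455$ [8]. General eventual convexity theorems have risk thresholds that can deteriorate with the dimension [9]. For centered Gaussians, the probability is log-concave in the logarithms of the standard deviations [10], and there are Schur convexity and extremal results in the variances [11], [12].

In this work we show that, for $\epsilon\le0.01$, the *best possible* ball-shaped description of the goal is already convex. Our contributions are:

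- We prove that the worst-case quantile over a ball of means is a norm, in every dimension, for $\epsilon\le0.01$ (Theorem III.1). This includes the risk level used in the experiments of [1]. No dimension-free convexity threshold exists for a fixed mean (Proposition III.1).
- For these risk levels and affine controllers, we obtain exact convex edge conditions and maximal coverage, with process noise and half-space chance constraints (Theorems IV.1 and V.1).
- We prove that, for time-varying systems, the edge problem with the memoryless control law of [1] is NP-hard to approximate (Theorem IV.2).

## II. Problem Statement

### A. Notation and Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\dagger$ for the pseudoinverse. The standard normal distribution function and density are $\Phi$ and $\phi$, and $\xi$ is a standard Gaussian vector. The $(1-\epsilon)$-quantile of $Z$ is $\min\{r:\mathbb P(Z>r)\le\epsilon\}$. We take $n\ge2$; the scalar case follows by appending a zero coordinate.

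For $L\in\mathbb R^{n\times d}$, let $\sigma_1(L)\ge\dots\ge\sigma_n(L)$ be the square roots of the eigenvalues of $LL^T$. The pair $(\mu,L)$ denotes the law $\mathcal N(\mu,LL^T)$. A set of Gaussian laws is *convex* if, for every $d$, the pairs representing its members form a convex set.

### B. Ambiguity Sets of Distributions

The exact goal set is
$$\mathcal G=\{(\mu,L):\mathbb P(|\mu+L\xi-\mu_{\mathcal G}|>r_{\mathcal G})\le\epsilon\}.$$

A set $\mathcal P$ of Gaussian laws is *ball-shaped* with center $c$ if $(\mu,L)\in\mathcal P$ implies $(\mu',QL)\in\mathcal P$ whenever $|\mu'-c|\le|\mu-c|$ and $Q$ is orthogonal. This is the invariance required of the comparison class ANY in [1]. Examples are
$$\mathcal P_\kappa(c,r)=\{(\mu,L):|\mu-c|+\kappa\|L\|\le r\},\qquad\kappa>0.$$
The sets $\mathcal P^{\rm BALL}$ and $\mathcal P^{{\rm BALL},\chi^2}$ of [1] have $\kappa=\Phi^{-1}(1-\epsilon)$ and $\kappa=\chi_{n,\epsilon}$, where $\chi_{n,\epsilon}$ is the $(1-\epsilon)$-quantile of $|\xi|$ in $\mathbb R^n$.

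### C. Problem

Consider the system
$$x_{k+1}=A_kx_k+B_ku_k+D_kw_k,$$
with i.i.d. standard Gaussian $w_k$ independent of $x_0$. There are finitely many chance constraints
$$\mathbb P\big(a_i^T(x_{k_i},u_{k_i})\le b_i\big)\ge1-\epsilon_i,\qquad z_i:=\Phi^{-1}(1-\epsilon_i)\ge0 .$$
The data may vary over the $N$ steps of an edge, and they repeat from edge to edge.

A controller is *affine* if $u_k$ is an affine function of $x_0,\dots,x_k$. It is *memoryless* if $u_k$ is an affine function of $x_k$ alone. It *steers* $\mathcal A$ to $\mathcal P$ if, for every initial law in $\mathcal A$, the chance constraints hold and the terminal law lies in $\mathcal P$. In a BRT, the root is a subset of $\mathcal G$, and an affine controller steers each other node to its parent in $N$ steps.

**Problem II.1.** Find the largest coverage of a BRT of ball-shaped sets, and find edge controllers that maximize the radius of each new node $\mathcal P_\kappa(c,r)$.

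Section III constructs the root, Section IV constructs the edges, and Section V establishes maximal coverage. Proofs are in the Appendix.

## III. The Maximal Ball-Shaped Goal Set

Define
$$R_\epsilon(\rho,L)=\min\{r:\ \mathbb P(|\mu+L\xi|>r)\le\epsilon\ \text{ for all }|\mu|\le|\rho|\}.$$
Let $q(\rho,\sigma)$ be the $(1-\epsilon)$-quantile of
$$\Big((\rho+\sigma_1\xi_1)^2+\sum_{j\ge2}\sigma_j^2\xi_j^2\Big)^{1/2}.$$

**Theorem III.1 (Norm Property).** Let $0<\epsilon\le0.01$. For all $n$ and $d$:

1. $R_\epsilon(\rho,L)=q(|\rho|,\sigma(L))$, and this is nondecreasing in $|\rho|$ and in $LL^T$.
2. $R_\epsilon$ is a norm on $\mathbb R\times\mathbb R^{n\times d}$.
3. The set
$$\mathcal G^\star=\{(\mu,L):R_\epsilon(|\mu-\mu_{\mathcal G}|,L)\le r_{\mathcal G}\}$$
is a convex, ball-shaped subset of $\mathcal G$. It contains every ball-shaped subset of $\mathcal G$, whatever its center.

Evaluating $R_\epsilon$ takes one singular value decomposition and one scalar quantile.

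The theorem follows from three properties of $q$ on the open convex cone
$$\Omega=\{(\rho,\sigma):\rho>0,\ \sigma_1>\dots>\sigma_n>0\}.$$
Each of the following lemmas assumes $0<\epsilon\le0.01$. The first turns the risk bound into a geometric margin.

**Lemma III.1.** Let $(\rho,\sigma)\in\Omega$. Then $q^2=a^2+\sum_{j\ge2}\sigma_j^2$ for some $a>\rho$ with $a(a-\rho)\ge5.95\,\sigma_1^2$. In particular, $q^2\ge\rho^2+|\sigma|^2+4\sigma_1^2$.

The second identifies the worst mean and orders the sensitivities.

**Lemma III.2.** On $\Omega$, we have $R_\epsilon(\rho,\operatorname{diag}\sigma)=q(\rho,\sigma)$, $\ \partial_\rho q\ge0$, and $\partial_{\sigma_1}q\ge\dots\ge\partial_{\sigma_n}q\ge0$.

The third is the main step. Its proof writes the second derivative of the failure probability as an integral over the sphere, using a vector field chosen to make the integrand nonnegative.

**Lemma III.3.** The function $q$ is convex on $\Omega$.

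One might hope to obtain Theorem III.1 by maximizing convex functions over the mean. The next result rules this out.

**Proposition III.1.** For every $\epsilon\in(0,1)$ there are $n$, $\mu\in\mathbb R^n$ and $r>0$ such that $\{L\in\mathbb R^{n\times n}:\mathbb P(|\mu+L\xi|>r)\le\epsilon\}$ is not convex.

**Remark III.1.** For a rank-one covariance with mean $\mu_{\mathcal G}$, the set $\mathcal G^\star$ admits a standard deviation $\chi_{n,\epsilon}/\chi_{1,\epsilon}$ times that admitted by $\mathcal P^{{\rm BALL},\chi^2}(\mu_{\mathcal G},r_{\mathcal G})$. This factor is about $1.59$ for $n=6$ and $\epsilon=0.01$, and it grows like $\sqrt n$.

## IV. MAX-NORM-BALL: Constructing a BRT with Process Noise

MAX-NORM-BALL starts from the root $\mathcal G^\star$. As in [1], each iteration samples a parent and a center $c$, and then adds a node $\mathcal P_\kappa(c,r)$. Every parent therefore has the form
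$$\{(\mu,L):\mathsf N(|\mu-c'|,L)\le r'\},$$
where $\mathsf N(\rho,L)$ is either $R_\epsilon(\rho,L)$ or $|\rho|+\kappa\|L\|$.

Affine controllers are exactly those of the disturbance feedback form [13]
$$u_k=\bar u_k+F_k(x_0-c)+\sum_{j<k}G_{kj}D_jw_j .$$
With $w$ the stacked noise, write
$$x_N=m+M(x_0-c)+Vw,\qquad a_i^T(x_{k_i},u_{k_i})=m_i+M_i(x_0-c)+V_iw.$$
All coefficients here are affine in $(\bar u,F,G)$.

**Problem IV.1 (MAX-NORM-BALL).** Maximize $r\ge0$ over $(\bar u,F,G)$ such that, for all $i$,
$$\mathsf N\Big(\max_{|e|\le r}|m-c'+Me|,\ V\Big)\le r',\qquad m_i+r|M_i|+z_i|V_i|\le b_i,\tag{1}$$
$$\mathsf N\big(|m-c'|,\ [\tfrac r\kappa M,\ V]\big)\le r',\qquad m_i+z_i\big|[\tfrac r\kappa M_i,\ V_i]\big|\le b_i.\tag{2}$$

**Theorem IV.1 (Exact Edges).** Let $0<\epsilon\le0.01$. An affine controller steers $\mathcal P_\kappa(c,r)$ to the parent if and only if (1) and (2) hold. For fixed $r$ these conditions are convex. If they are feasible, they are met by a controller of the form
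$$u_k=\bar u_k+K_k'y_k+K_k(x_k-\bar x_k-y_k),\quad y_{k+1}=(A_k+B_kK_k')y_k,\quad y_0=x_0-c,\tag{3}$$
where $\bar x$ is the noise-free trajectory from $c$ under $\bar u$.

Feasibility is monotone in $r$, so bisection finds any finite optimal radius to a prescribed tolerance. The controller (3) uses one gain for the initial offset and another for the process noise. The memoryless law of [1] is the case $K_k'=K_k$. This restriction costs nothing without noise, because the last term of $u_k$ then vanishes. With noise, it changes the complexity of the problem.

**Theorem IV.2 (Memoryless Edges).** For time-varying systems, with singular $A_k$ allowed, the maximal radius over memoryless controllers is NP-hard to approximate within a factor $2^n$. This holds with $N=2$, $\kappa=3$, and all risks equal to $\Phi(-3)$. On this class, the ratio of the maximal affine radius to the maximal memoryless radius is unbounded.

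## V. Proof of Maximal Coverage of MAX-NORM-BALL

We measure coverage as in [1].

**Definition V.1.** The set $h\text{-BRS}(\mathcal P)$ consists of the Gaussian laws that some affine controller steers to $\mathcal P$ in $hN$ steps. For a tree $\mathcal T$ with nodes $\mathcal P_i$ at depths $d_i$,
$$h\text{-BRS}(\mathcal T)=\bigcup_{d_i\le h}(h-d_i)\text{-BRS}(\mathcal P_i).$$

**Theorem V.1 (Maximum Coverage).** Let $0<\epsilon\le0.01$ and $h\ge1$, with any process noise and any constraints as in Section II-C. Every BRT $\mathcal T$ with a ball-shaped root satisfies
$$h\text{-BRS}(\mathcal T)\subseteq h\text{-BRS}(\mathcal G^\star),$$
with equality for MAX-NORM-BALL. The set on the right is convex, and membership in it is a convex feasibility problem.

The proof shows that coverage in this sense is determined by the root. The other nodes determine how short a connecting maneuver can be.

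## VI. Conclusion

For goal risk at most $1\%$, the best ball-shaped goal set is convex in every dimension. Planning to it with affine feedback needs no relaxation, even with process noise. The results concern ball-shaped subsets of $\mathcal G$ and affine controllers, and we do not claim that the threshold $0.01$ is optimal.

## Appendix

**Preliminary facts.** Let $X$ be a nondegenerate Gaussian vector, and let $p$ be the density of $|X|^2$. It is smooth and positive on $(0,\infty)$. We claim that
$$p'(s)\le0\quad\text{for }s\ge\mathbb E|X|^2.\tag{4}$$

Ehrhard's inequality [15] states that $\Phi^{-1}(\mathbb P(X\in K))$ is concave under Minkowski combinations of convex sets $K$. Thus $g(r)=\Phi^{-1}(\mathbb P(|X|\le r))$ is concave and increasing. Since $|X|$ has the law of $g^{-1}(\xi_1)$, Jensen's inequality gives $g^{-1}(0)\le\mathbb E|X|\le(\mathbb E|X|^2)^{1/2}$, as in [16]. For $r\ge g^{-1}(0)$, the function $p(r^2)=\phi(g(r))g'(r)/(2r)$ is a product of nonnegative nonincreasing functions. This proves (4).

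Next we use the Laplace transform method of [11], [12]. Let
$$S=\sum_i(\mu_i+\sqrt{\lambda_i}\,\xi_i)^2,\qquad\lambda_1\ge\dots\ge\lambda_n>0,\qquad T=\mathbb P(S>s).$$
Let $p$, $p_i$ and $p_{ij}$ be the densities of $S$, $S+\lambda_iE$ and $S+\lambda_iE+\lambda_jE'$, where $E,E'$ are $\chi_2^2$ variables and $S,E,E'$ are independent. The transform of $p$ is
$$\mathcal L(t)=\prod_i(1+2\lambda_it)^{-1/2}\exp\Big(-\frac{\mu_i^2t}{1+2\lambda_it}\Big).$$
The transform of $T$ is $(1-\mathcal L)/t$, and adding $\lambda_iE$ divides $\mathcal L$ by $1+2\lambda_it$. Comparing transforms gives
$$\frac{\partial T}{\partial(\mu_i^2)}=p_i,\quad\frac{\partial T}{\partial\lambda_i}=p_i-2\mu_i^2p_{ii}',\quad p_i-p=-2\lambda_ip_i',\quad p_i-p_j=-2(\lambda_i-\lambda_j)p_{ij}'.\tag{5}$$
Each $p_i$ and $p_{ij}$ is the density of a squared Gaussian norm with mean at most $\mathbb ES+4\lambda_1$. By (4) and (5),
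$$s\ge\mathbb ES+4\lambda_1\ \Longrightarrow\ p_1\ge\dots\ge p_n\ge p\ \text{ and }\ p_{11}'\le0\ \text{ at }s.\tag{6}$$

Finally, $q$ is homogeneous of degree one, and it is smooth on $\Omega$ by the implicit function theorem. The law of $|\mu+L\xi|$ is either a point mass or a continuous law whose support is an interval. Its quantiles are therefore continuous in $(\mu,L)$.

**Proof of Lemma III.1.** Scale so that $\sigma_1=1$. Put $\lambda_j=\sigma_j^2$ and $\tau=\sum_{j\ge2}\lambda_j$. Let $a_0>\rho$ solve $a_0(a_0-\rho)=5.95$, so that $a_0^2\ge\rho^2+5.95$. For $t\in(0,1]$ set
$$S_t=(\rho+\xi_1)^2+t\sum_{j\ge2}\lambda_j\xi_j^2,\qquad s_t=a_0^2+t\tau\ge\mathbb ES_t+4.$$
By (5) and (6), applied to $S_t$,
$$\frac d{dt}\mathbb P(S_t>s_t)=\sum_{j\ge2}\lambda_j(p_j-p)(s_t)\ge0 .$$
Hence $\mathbb P(S_1>a_0^2+\tau)\ge\mathbb P(|\rho+\xi_1|>a_0)$.

Suppose the last probability were at most $0.01$. Then $a_0-\rho\ge\Phi^{-1}(0.99)>2.32$. Among intervals of a given length the centered one has the largest Gaussian measure, so also $a_0\ge\Phi^{-1}(0.995)>2.57$. The product would exceed $5.96$, a contradiction.

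Thus $q^2>a_0^2+\tau$, and $a=\sqrt{q^2-\tau}>a_0$ has the stated properties. ∎

**Proof of Lemma III.2.** Put $s=q^2$ and $\lambda_i=\sigma_i^2$. By Lemma III.1, (6) applies to every mean with $|\mu|\le\rho$. By (5), $T$ does not decrease when $\mu_1^2$ increases, or when an amount is transferred from $\mu_j^2$ to $\mu_1^2$. So $T$ is maximal at $\mu=\rho e_1$, which gives $R_\epsilon=q$.

At this mean, implicit differentiation gives
$$\partial_\rho q=\frac{\rho p_1}{qp},\qquad\partial_{\sigma_1}q=\frac{\sigma_1(p_1-2\rho^2p_{11}')}{qp},\qquad\partial_{\sigma_j}q=\frac{\sigma_jp_j}{qp}\quad(j\ge2).$$
The inequalities follow from (6). ∎

**Proof of Lemma III.3.** Fix a point of $\Omega$, scaled so that $\sigma_1=1$. Put $s=q^2$, and $\lambda_j=\sigma_j^2<1$ for $j\ge2$.

By homogeneity, the Hessian of $q$ annihilates the radial direction, along which $q$ has a nonzero derivative. It therefore suffices to prove $\ddot q\ge0$ along lines $(\rho,\sigma)+t(\dot\rho,\dot\sigma)$ with $\dot q=0$, where dots denote derivatives at $t=0$.

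*Step 1: second variation.* Let $X=\rho e_1+\operatorname{diag}(\sigma)\xi$, with density $\varphi$. Along the line, $X$ becomes $X+tY(X)$, where
$$Y(x)=(\alpha_1x_1+\beta,\ \alpha_2x_2,\dots,\alpha_nx_n),\qquad\alpha_i=\dot\sigma_i/\sigma_i,\quad\beta=\dot\rho-\alpha_1\rho.$$
Put $W=x\cdot Y(x)$, $\ T(t,s)=\mathbb P(|X+tY(X)|^2>s)$, and
$$\langle h\rangle=\frac1{2\sqrt s}\int_{|x|^2=s}h\varphi .$$
Differentiate $\mathbb E\,\Psi(|X+tY(X)|^2)$ in $t$, for test functions with $\Psi'\in C_c^\infty(0,\infty)$, and integrate by parts in $s$. This gives
$$\dot T=2\langle W\rangle,\qquad\ddot T=2\langle|Y|^2\rangle-4\,\partial_s\langle W^2\rangle .$$
Since $T(t,q(t)^2)=\epsilon$ and $\dot q=0$, we have $\langle W\rangle=0$ and $\ddot T=2q\,p(s)\,\ddot q$. We must show that $\ddot T\ge0$.

Let $v$ be a Lipschitz vector field near the sphere, smooth off finitely many hyperplanes, with $2x\cdot v=1$. Write $\mathcal Dv=-\operatorname{div}(\varphi v)/\varphi$. Then $\langle h\rangle$ is the flux of $h\varphi v$ through the sphere. The divergence theorem on thin shells gives
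$$\partial_s\langle h\rangle=\langle v\cdot\nabla h-h\,\mathcal Dv\rangle.$$
Because $\langle W\rangle=0$, for every constant $C$ we obtain
$$\tfrac14\ddot T=\big\langle\tfrac12|Y|^2-2W(v\cdot\nabla W-C)+W^2\,\mathcal Dv\big\rangle.\tag{7}$$

*Step 2: the vector field.* In the rest of this proof, sums run over $j\ge2$, and $x_\perp=(x_2,\dots,x_n)$. With $a$ from Lemma III.1, put
$$\tau=\sum\lambda_j,\qquad\tau_2=\sum\lambda_j^2,\qquad b=\sqrt{a^2+\tau_2},\qquad w=x_1/b.$$
Note that $b^2=s-\tau+\tau_2<s$. Define
$$f(w)=\begin{cases}\dfrac{2w}{1+w^2},&|w|\le1,\\[2mm]1/w,&|w|\ge1,\end{cases}\qquad\theta(w)=wf(w)\in[0,1],\qquad\omega=(1-2\theta)_+.$$
Set $v_1=f(w)/(2b)$, so that $2x_1v_1=\theta$. For $|w|\ge1$ set $v_\perp=0$. For $|w|<1$ set
$$\gamma=\frac{\tau_2+2\omega}{b^2-x_1^2},\qquad d_j=\frac{\lambda_j}{1-\lambda_j+\gamma\lambda_j},\qquad\Delta=\sum d_jx_j^2,\qquad v_j=(1-\theta)\frac{d_jx_j}{2\Delta}.$$
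Then $2x\cdot v=1$.

The field has the regularity required in Step 1. Near the sphere, $|x_\perp|$ is bounded away from zero on $|w|\le1$, because $b^2<s$. The field is unchanged if each $d_j$ is replaced by $\gamma d_j$, and these are positive, Lipschitz, piecewise smooth functions of $x_1\in[-b,b]$. Finally, $1-\theta$ vanishes at $|w|=1$.

*Step 3: its divergence.* We claim that, almost everywhere on the sphere,
$$\mathcal Dv\ \ge\ 8|v_\perp|^2+\frac1{2b^2}\Big(a(a-\rho)-f'(w)-\frac{2\omega}{1+w^2}\Big).\tag{8}$$
For $|w|>1$ we have $2b^2\,\mathcal Dv=b^2(1-\rho/x_1)-f'(w)$. Then (8) follows from $|x_1|\ge b\ge a>\rho$.

Let $|w|<1$. The weights satisfy
$$\frac{d_j}{\lambda_j}=1+(1-\gamma)d_j,\qquad d_j\le\frac1\gamma,\qquad d_j-\lambda_j=(1-\gamma)\lambda_jd_j\le\frac{1-\gamma}\gamma\lambda_j^2.$$
The last inequality holds for either sign of $1-\gamma$, because the denominator of $d_j$ lies between $1$ and $\gamma$. Summing it gives $\sum d_j\le\tau-\tau_2+\tau_2/\gamma$. Hence, on the sphere,
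$$|x_\perp|^2-\sum d_j\ \ge\ b^2-x_1^2-\tau_2/\gamma\ =\ 2\omega/\gamma.$$

Put $g=\sum d_j^2x_j^2/\Delta^2$. Then $g\le1/(\gamma\Delta)$ and $4|v_\perp|^2=(1-\theta)^2g$. Since $\theta$ and the $d_j$ depend only on $x_1$,
$$\begin{aligned}
\sum\Big(\frac{x_jv_j}{\lambda_j}-\partial_jv_j\Big)&=(1-\theta)\Big(\frac{1-\gamma}2+\frac{|x_\perp|^2-\sum d_j}{2\Delta}+g\Big)\\
&\ge(1-\theta)\Big(\frac{1-\gamma}2+(1+\omega)g\Big)\\
&\ge\frac{(1-\theta)(1-\gamma)}2+8|v_\perp|^2 .
\end{aligned}$$
The last line uses $1+\omega\ge2(1-\theta)$.

Now add the first-coordinate term $(x_1-\rho)v_1-\partial_1v_1$, and use $1-\theta=(b^2-x_1^2)/(b^2+x_1^2)$. The result is
$$\mathcal Dv\ge8|v_\perp|^2+\frac1{2b^2}\Big(\frac{a^2+x_1^2-2\rho x_1-2\omega}{1+w^2}-f'(w)\Big).$$
We have $a^2+x_1^2-2\rho x_1\ge(1-\rho/a)(a^2+x_1^2)$ and $1+w^2\le(a^2+x_1^2)/a^2$. This proves (8).

*Step 4: completing the square.* Direct computation gives
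$$v\cdot\nabla W=v_1Y_1+\tfrac12\alpha_1\theta(w)+2v_\perp\cdot Y_\perp .$$
If $\alpha_1\ne0$, write $Y_1=\alpha_1b(w-w_0)$ and set
$$C=\tfrac12\alpha_1\theta(w_0),\qquad\psi=f(w)+\frac{\theta(w)-\theta(w_0)}{w-w_0}.$$
If $\alpha_1=0$, set $C=0$ and $\psi=f(w)$. In both cases $v\cdot\nabla W-C=y\cdot Y$, where $y=(\psi/(2b),\,2v_\perp)$.

Since $\frac12|Y|^2-2W\,y\cdot Y\ge-2W^2|y|^2$, equations (7) and (8) yield
$$\tfrac14\ddot T\ge\frac1{2b^2}\big\langle W^2\,(a(a-\rho)-\Gamma)\big\rangle,\qquad\Gamma=\psi^2+f'(w)+\frac{2\omega}{1+w^2}.$$
By Lemma III.1, it remains to show that $\Gamma\le5.95$.

*Step 5: a scalar inequality.* We have $\theta=\min\{2w^2/(1+w^2),\,1\}$, and truncation is $1$-Lipschitz. Thus
$$\Big|\frac{\theta(w)-\theta(w_0)}{w-w_0}\Big|\le\frac{2|w+w_0|}{(1+w^2)(1+w_0^2)}\le\frac{|w|+\sqrt{1+w^2}}{1+w^2}.$$
For the second inequality, put $w_0=\tan\vartheta$, so that $2(w+w_0)/(1+w_0^2)=w+w\cos2\vartheta+\sin2\vartheta$.

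If $|w|>1$, then $f'<0$ and $\omega=0$, so $\Gamma\le(1+\frac12+\frac1{\sqrt2})^2<5$.

If $|w|<1$, put $u=|w|/\sqrt{1+w^2}<1/\sqrt2$. Then $\theta=2u^2$, $\ f'=2(1-u^2)(1-2u^2)$, and $\psi^2\le(1-u^2)(1+3u)^2$. Therefore
$$\Gamma\le P(u):=(1-u^2)\big(3+6u+5u^2+2(1-4u^2)_+\big).$$

- On $[0,\frac12]$, $P=5+6u-8u^2-6u^3+3u^4$ and $P''\le-16$. Since $P(0.3)=5.9423$ and $P'(0.3)=-0.096$, we get $P\le5.9423+0.096^2/32<5.95$.
- On $[\frac12,\frac1{\sqrt2}]$, $P=3+6u+2u^2-6u^3-5u^4$ is concave, with value $5.4375$ and slope $1$ at $u=\frac12$. Hence $P<5.7$.

Thus $\ddot T\ge0$. ∎

**Proof of Theorem III.1.** By rotation invariance, $R_\epsilon(\rho,L)$ depends only on $|\rho|$ and $\sigma(L)$. Lemma III.2 and continuity of quantiles give the formula in part 1 on the closure $\overline\Omega$.

Suppose that $(\rho,\sigma)$ and $(\rho',\sigma')$ lie in $\overline\Omega$, with $\rho\le\rho'$ and $\sum_{i\le k}\sigma_i\le\sum_{i\le k}\sigma_i'$ for all $k$. Then
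$$q(\rho,\sigma)\le q(\rho',\sigma').\tag{9}$$
For points of $\Omega$, Lemma III.2 and summation by parts show that $q$ is nondecreasing along the segment joining them. For the general case, add a small element of $\Omega$ to both points and pass to the limit. Since eigenvalues are monotone in the semidefinite order, (9) completes part 1.

Ky Fan's inequality [18] states that $\sum_{i\le k}\sigma_i(L+L')\le\sum_{i\le k}(\sigma_i(L)+\sigma_i(L'))$. By (9), Lemma III.3 and homogeneity,
$$R_\epsilon(\rho+\rho',L+L')\le q\big(|\rho|+|\rho'|,\ \sigma(L)+\sigma(L')\big)\le R_\epsilon(\rho,L)+R_\epsilon(\rho',L').$$
Absolute homogeneity and definiteness are immediate. This proves part 2.

The set $\mathcal G^\star$ is ball-shaped and lies in $\mathcal G$ by definition. It is convex by parts 1 and 2.

Let $\mathcal P\subseteq\mathcal G$ be ball-shaped with center $c$, and let $(\mu,L)\in\mathcal P$. Choose an orthogonal $Q$ such that $\mu-\mu_{\mathcal G}$ lies in the top eigenspace of $QLL^TQ^T$. Then $(\mu,QL)\in\mathcal P\subseteq\mathcal G$, which says that $q(|\mu-\mu_{\mathcal G}|,\sigma(L))\le r_{\mathcal G}$. By part 1, $(\mu,L)\in\mathcal G^\star$. ∎

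**Proof of Proposition III.1.** Let $z=\Phi^{-1}(1-\epsilon)$. For $u=\varrho(\cos\vartheta,\sin\vartheta)$ with $u_2>0$, let $Q_\delta(u)$ be the $(1-\epsilon)$-quantile of
$$Z_u=u_1\xi_1+u_2\xi_2+\delta\xi_1^2.$$
It is smooth in $(u,\delta)$, as one sees by integrating out $\xi_2$.

Write $c=\cos\vartheta$ and $s=\sin\vartheta$. Given $u\cdot\xi=\varrho z$, the variable $\xi_1^2$ has mean $A=c^2z^2+s^2$ and variance $U=4c^2s^2z^2+2s^4$. The first two derivatives of the quantile in $\delta$ at zero are $A$ and $-\partial_z(\phi(z)U)/(\varrho\,\phi(z))$ [17]. So, locally in $C^2$,
$$Q_\delta=z\varrho+\delta A+\frac{\delta^2B}{\varrho}+O(\delta^3),\qquad B=\tfrac12(zU-\partial_zU).$$
At $\varrho=1$, the Hessian in the polar orthonormal frame is
$$\begin{pmatrix}2\delta^2B+O(\delta^3)&-\delta\,\partial_\vartheta A+O(\delta^2)\\-\delta\,\partial_\vartheta A+O(\delta^2)&z+O(\delta)\end{pmatrix}.$$
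Its determinant is $2\delta^2s^2(z^2s^2-2c^2)+O(\delta^3)$. This is negative if we fix a small $\vartheta>0$ and then a small $\delta>0$.

Thus $Q_\delta$ is not convex. Hence there are two pairs $(u,b)$ with $\mathbb P(Z_u>b)<\epsilon$ whose midpoint has $\mathbb P(Z_u>b)>\epsilon$.

Now take an independent standard Gaussian $\xi'\in\mathbb R^m$ and set
$$X=\Big(H+\frac{u\cdot\xi}{2H},\ \ \sqrt\delta\,\xi_1,\ \ \Big(H-\frac b{2H}\Big)\frac{\xi'}{\sqrt m}\Big).$$
Its mean is $He_1$, and its factor is a square matrix that is affine in $(u,b)$. As $m\to\infty$ and then $H\to\infty$, the variable $|X|^2-2H^2$ converges in law to $Z_u-b$. The three strict inequalities therefore persist for some finite $H$ and $m$, with $r=\sqrt2H$. ∎

**Proof of Theorem IV.1.** Conditions (1) say that the controller steers every point mass $(c+e,0)$ with $|e|\le r$. Conditions (2) say that it steers $(c,\frac r\kappa I)$. Both are therefore necessary.

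Conversely, assume (1) and (2). The requirements are monotone in the covariance, so the controller steers every $(c,L')$ with $\|L'\|\le r/\kappa$. Each member of $\mathcal P_\kappa(c,r)$ is a convex combination of such a pair and a point mass $(c+e,0)$ with $|e|\le r$. The terminal pair $(m+M(\mu-c),[ML,V])$ is affine in $(\mu,L)$, and so is the pair for each constrained scalar. Sufficiency now follows from convexity of the parent and of the half-space chance constraints.

Conditions (1) and (2) are convex in $(\bar u,F,G)$, because $\mathsf N$ is a norm that is nondecreasing in $|\rho|$.

To obtain (3), we apply the regression argument of [14] twice. Let $X_k$ and $U_k$ be the responses of $x_k$ and $u_k$ to $x_0-c$, and put $K_k'=U_kX_k^\dagger$. Since $X_k^\dagger X_k$ is an orthogonal projection,
$$\begin{bmatrix}I\\K_k'\end{bmatrix}X_kX_k^T\begin{bmatrix}I\\K_k'\end{bmatrix}^T\preceq\begin{bmatrix}X_k\\U_k\end{bmatrix}\begin{bmatrix}X_k\\U_k\end{bmatrix}^T.$$
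By induction on $k$, the gains $K'$ produce joint state and control responses whose Gram matrices are no larger than the original ones. Define $K_k$ in the same way from the responses to $w$. The same induction applies, since both recursions add $D_kD_k^T$.

The controller (3) realizes these two responses with the original nominal trajectory. Conditions (1) and (2) are monotone in the Gram matrices, so they still hold. ∎

**Proof of Theorem IV.2.** The reduction uses the link between robust singularity and norm maximization, in the spirit of [20].

*The source problem.* Given triples in $\{1,\dots,p\}$, it is NP-hard to decide whether some $v\in\{\pm1\}^p$ is nonconstant on every triple [19]. We may assume that $v_1=1$ and, by padding, that $p=\ell^2$ for an integer $\ell$. Let the rows $c_j$ of a matrix $C$ be the unit vectors and the indicator vectors of the triples. Put $\eta=1/(5\ell^3)$.

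In a yes-instance, $|c_j\cdot v|=1$ for all $j$.

In a no-instance, any real $v$ with $\max_j|c_j\cdot v|\le1$ has a coordinate of absolute value at most $1/3$, since otherwise its signs would be a solution. Hence $|v|^2\le\ell^2-8/9$. By homogeneity,
$$\max_j|c_j\cdot v|\ge(1/\ell+2\eta)|v|\qquad\text{for all }v\in\mathbb R^p.\tag{10}$$

*The system.* Take the node center to be $0$. For an integer $H\ge1$, let
$$x_1=(x_{0,1},\,u_0)+w_0/3\in\mathbb R^p,\qquad x_2=(u_1-Cx_1,\ \ u_1+Hw_1/3),$$
padded with zero coordinates to a common dimension $n$. Bound each coordinate of $x_2$ by two opposite half-space chance constraints. The bounds are $\pm(1/\ell+\eta)$ in the first block and $\pm(H+2/H)$ in the second. Choose the radius of the parent, a polynomial in $n$ and $H$, large enough to be inactive for the controllers exhibited below.

For a memoryless controller, let $X$ be the response of $x_1$ to $x_0$, so that $X_{11}=1$. Let $\beta_j$ be the rows of the gain at time $1$. Adding opposite constraints in (1) gives
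$$r|X^T(\beta_j-c_j)|+|\beta_j-c_j|\le\tfrac1\ell+\eta,\qquad r|X^T\beta_j|+\sqrt{H^2+|\beta_j|^2}\le H+\tfrac2H.\tag{11}$$
With zero feedforward, (11) is also sufficient for the half-space constraints, because $\kappa=z_i=3$.

*The gap.* In a yes-instance, take $X=ve_1^T$ and $\beta_j=c_j-(c_j\cdot v)v/p$. Then $X^T\beta_j=0$, $\ |\beta_j|^2\le3$, $\ |\beta_j-c_j|=1/\ell$, and $|X^T(\beta_j-c_j)|=1$. So $r=\eta$ is feasible.

In a no-instance, apply (10) to $v=Xe_1$, which has $|v|\ge1$. With the first inequality in (11), this gives a $j$ with $|X^T\beta_j|\ge|\beta_j\cdot v|\ge\eta$. The second inequality then forces $r\le2/(\eta H)$. The radius is still positive, since $X=e_1e_1^T$ and $\beta_j=c_j$ allow $r=1/(2H)$.

The ratio between the two cases is at least $\eta^2H/2$. This exceeds $2^n$ for an $H$ of polynomial bit length, which proves hardness.

Finally, the affine controller $u_0=0$, $u_1=C(x_1-x_{0,1}e_1)$ attains $r=\eta$ on every instance. Letting $H\to\infty$ on a no-instance proves the last claim. ∎

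**Proof of Theorem V.1.** Concatenating edge controllers steers a node at depth $d_i$ to the root in $d_iN$ steps, and the result is an affine controller. Hence $h\text{-BRS}(\mathcal T)$ equals the $h$-BRS of the root. The inclusion and the equality now follow from part 3 of Theorem III.1.

For convexity, write $x_0=\mu+L\xi$ and allow controls
$$u_k=\bar u_k+\Psi_k\xi+\sum_{j<k}G_{kj}D_jw_j .$$
The means and factors of all states and controls are jointly affine in $(\mu,L,\bar u,\Psi,G)$. By Theorem III.1, the tuples that satisfy the chance constraints and end in $\mathcal G^\star$ form a convex set.

Every affine controller has this form. Conversely, replace $\Psi_k\xi$ by $\Psi_kL^\dagger(x_0-\mu)$. This gives an affine controller, and it multiplies every response to $\xi$ on the right by the projection $L^\dagger L$. Means are unchanged and covariances do not increase, so feasibility is preserved.

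Thus $h\text{-BRS}(\mathcal G^\star)$ is the projection of this convex set onto $(\mu,L)$. Fixing $(\mu,L)$ gives the convex feasibility problem. ∎
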